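# Stability of centralized MPC with distributed adaptation: a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Wang, Gazzola and Chowdhary state that their combination of model predictive control (MPC) and adaptive control is input-to-state stable and drives the state to the origin. We give a short, self-contained proof for runs in the state constraint set, under three conditions on which the original argument relies tacitly. The state weight is positive definite, the predicted terminal state lies in the terminal set, and the tail of each plan remains admissible at the next step. The proof is one linear recursion for the square root of the cost. Scalar examples show that the statement is false if any one of the three conditions is omitted. Given the first, convergence holds exactly when the other two hold eventually. Explicit bounds on the uncertainty and the constraint tightening guarantee them in advance.

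## I. Introduction

A central planner often knows the nominal models of its agents but not the disturbances acting on them. In [1], Mishra, Wang, Gazzola and Chowdhary divide the control task accordingly. A tube-based MPC [2] plans for the nominal model, and each agent cancels its matched uncertainty with the adaptive law of [3]. Their main result [1, Theorem 1] asserts that the closed loop is input-to-state stable (ISS) and that the state tends to zero.

Their proof passes through five lemmas. Two of them, Lipschitz continuity and descent of the optimal value function, are imported from [2]. The proof also invokes the Key Technical Lemma of [4], and it needs two facts from ISS theory [5]: a Lyapunov criterion, and convergence of the state under a vanishing input.

We use instead that the square root of the cost of a *fixed* plan is a Euclidean norm. One triangle inequality, applied to the reference plan and to the shifted plan, gives
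$$v_{t+1}\le\rho v_t+L\|w_t\|,\qquad \rho<1,$$
where $v_t^2$ is the optimal cost and $w_t$ is the prediction error. Both conclusions are read off from this recursion. No regularity of the value function is needed, and no external result is used.

The ingredients have earlier sources. The shifted plan is the classical device of MPC [6], and evaluating it at a perturbed state is standard in inherent robustness [7]. Closest to our argument is [8], which uses the square root of the value function and the reverse triangle inequality for linear MPC. Lipschitz continuity of that square root also enters the nonlinear analyses [9], [10]. Köhler [11] combines a contraction of the optimal cost with least-mean-square adaptation for a different, certainty-equivalent controller. Our estimate for the adaptive law is the usual normalized-gradient calculation [3], [4], also made in [1].

Read literally, [1, Theorem 1] is false, so we prove a corrected statement. This article contributes:

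*(a)* a short proof of both conclusions for runs in the state constraint set, under the three conditions named in the abstract;

*(b)* evidence that these conditions are needed: a counterexample for each, and a converse showing that, for a positive definite state weight, every convergent run eventually satisfies the other two;

*(c)* inequalities on the design data that guarantee all the conditions on the run.

Section II fixes the model. Sections III and IV each contain one lemma, on the adaptive law and on the MPC respectively. Section V proves the theorem, Section VI gives the counterexamples, and Section VII concludes. The remaining proofs are in the appendix.

## II. Problem setup

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudo-inverse. We set $\|x\|_M^2=x^\top Mx$.

The agents do not interact, so, as in [1], we treat one of them:
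$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+W\phi(x_t)\big).\tag{1}$$
The matrix $W\in\mathbb R^{m\times q}$ is unknown and the feature map $\phi$ is known. We take the following from [1].

- (1-a) The state lies in $\mathcal X\subset\mathbb R^d$, and the input lies in $\mathbb U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\}$.
- (1-b) The maps $f:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^{d\times m}$ are Lipschitz, with constants $L_f$ and $L_g$.
- (1-c) On $\mathcal X$ we have $\|g\|\le\delta_g$ and $\|\phi\|\le\delta_\phi$.

The algorithm enforces the input constraint but not the state constraint. We therefore say explicitly where $x_t\in\mathcal X$ is used, and Proposition 1 gives conditions that ensure it.

The input is $u_t=u_t^a+u_t^m$, the sum of an adaptive part and an MPC part. The MPC uses the nominal model $\bar f(x,u)=f(x)+g(x)u$, whose prediction error is
$$w_t:=x_{t+1}-\bar f(x_t,u_t^m).$$

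**Problem Statement.** Bound the tracking error by a decaying term plus a multiple of the size of $w$, and show that $x_t\to0$.

This is the ISS property at issue in [1]. Its Lyapunov function is centered on a reference trajectory, and its disturbance is $w_t$. After finitely many steps the reference is zero, and the tracking error is the state.

## III. Adaptive agent

Fix $\varepsilon>0$ and a symmetric $\Gamma$ with $0\prec\Gamma\prec2I$. Write $\phi_t=\phi(x_t)$. The agent applies $u_t^a=K_t\phi_t$, where
$$K_0=0,\qquad K_{t+1}=K_t-\frac{\Gamma\,g(x_t)^\dagger w_t\,\phi_t^\top}{\varepsilon+\|\phi_t\|^2}.\tag{2}$$
With $\tilde K_t=K_t+W$, equation (1) gives $w_t=g(x_t)\tilde K_t\phi_t$. Put
$$\gamma=\sqrt{\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\Gamma)}},\qquad u^a_{\max}=(1+\gamma)\|W\|_F\delta_\phi,\qquad w'_{\max}=\gamma\delta_g\|W\|_F\delta_\phi .$$
As in [1], $\Gamma$ is chosen so that $u^a_{\max}<u_{\max}$.

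**Lemma 1.** *Whenever $x_t\in\mathcal X$, we have $\|u_t^a\|\le u^a_{\max}$ and $\|w_t\|\le w'_{\max}$. If $x_t\in\mathcal X$ for all $t$, then $w_t\to0$.*

The proof is in the appendix.

## IV. Centralized controller

Fix a horizon $N\ge1$ and weights $Q\succeq0$ and $R\succ0$. Define
$$\mathbb U'=\{u:\|u\|_\infty\le u_{\max}-u^a_{\max}\},\qquad \mathbb U_t=\{u:u+u_t^a\in\mathbb U\}.$$
By Lemma 1,
$$x_t\in\mathcal X\quad\Longrightarrow\quad\mathbb U'\subset\mathbb U_t\subset2\mathbb U.\tag{3}$$

### A. Offline reference governor

The governor of [1] returns a trajectory $x^r_{t+1}=\bar f(x^r_t,u^r_t)$, $0\le t<N$, from $x_0^r=x_0$ to $x_N^r=0$. Its inputs satisfy $\|u_t^r\|_\infty\le u^r_{\max}\le u_{\max}-u^a_{\max}$. Both sequences are set to zero for $t\ge N$. We need nothing else about them. The tracking error is $e_t=x_t-x_t^r$.

### B. Online reference tracking

Given $Q_f\succ0$, $\alpha>0$ and $\beta\ge1$, let $c_{\rm f}(x)=\beta\|x\|_{Q_f}^2$ and $\mathcal X_f=\{x:\|x\|^2_{Q_f}\le\alpha\}$. The next assumption is [1, Assumption 1], with the stage cost taken where the reference is zero. We allow $u'$ to depend on $x$.

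**Assumption 1.** For each $x\in\mathcal X_f$ there is $u'\in\mathbb U'$ such that
$$c_{\rm f}(\bar f(x,u'))+\|x\|_Q^2+\|u'\|_R^2\le c_{\rm f}(x).$$

At $x=0$ this forces $u'=0$ and $f(0)=0$. Hence the reference obeys the nominal dynamics at all times.

A *plan* is a sequence $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{N-1})$ of inputs. With $z_0=x$ and $z_{i+1}=\bar f(z_i,\mathbf u_i)$, its cost is
$$J_t(x,\mathbf u)=\sum_{i=0}^{N-1}\Big(\|z_i-x^r_{t+i}\|_Q^2+\|\mathbf u_i-u^r_{t+i}\|_R^2\Big)+c_{\rm f}(z_N).$$
The controller solves
$$v_t^2:=\min_{\mathbf u\in\mathbb U_t^N}J_t(x_t,\mathbf u),\qquad v_t\ge0.\tag{4}$$
The minimum exists by compactness. Let $(u_{t+i|t})_{i=0}^{N-1}$ be the chosen minimizer and $x_{t+i|t}$ its predicted states. If $x_{t+N|t}\in\mathcal X_f$, take $u'$ from Assumption 1 at that point and define the *shifted plan*
$$\mathbf u_t^+=(u_{t+1|t},\dots,u_{t+N-1|t},u').$$

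Our constants are $\sigma_Q=\sqrt{\lambda_{\min}(Q)}$, $\sigma_R=\sqrt{\lambda_{\min}(R)}$, $\bar L=L_f+2\sqrt m\,u_{\max}L_g$, and
$$L=\Big(\lambda_{\max}(Q)\sum_{i=0}^{N-1}\bar L^{2i}+\beta\lambda_{\max}(Q_f)\bar L^{2N}\Big)^{1/2},\qquad\rho=\sqrt{1-\sigma_Q^2/L^2}.$$
If $Q\succ0$, then $L\ge\sigma_Q>0$ and so $0\le\rho<1$.

**Lemma 2.** *Let Assumption 1 hold, $Q\succ0$ and $x_t\in\mathcal X$. Then*
$$\sigma_Q\|e_t\|\le v_t\le L\|e_t\|.\tag{5}$$
*If also $x_{t+N|t}\in\mathcal X_f$, then*
$$\sqrt{J_{t+1}(x_{t+1},\mathbf u_t^+)}\le\rho v_t+L\|w_t\|.\tag{6}$$

The proof is in the appendix.

## V. Algorithm and stability

The controller of [1] is unchanged.

> **Algorithm 1.** Start with $K_0=0$. At each time $t$:
> 1. Set $u_t^a=K_t\phi(x_t)$.
> 2. Solve (4) and set $u_t^m=u_{t|t}$.
> 3. Apply $u_t^a+u_t^m$, observe $x_{t+1}$, and update $K_t$ by (2).

Call the instant $t$ *regular* if

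- **(R1)** $x_{t+N|t}\in\mathcal X_f$, and
- **(R2)** $u_{t+i|t}\in\mathbb U_{t+1}$ for $1\le i\le N-1$.

**Theorem 1.** *Let Assumption 1 hold and $Q\succ0$. Consider a run of Algorithm 1 with $x_t\in\mathcal X$ for all $t$. If every instant from $s_0$ on is regular, then the ISS estimate*
$$\|e_t\|\le\frac{L}{\sigma_Q}\Big(\rho^{\,t-s}\|e_s\|+\frac1{1-\rho}\max_{s\le j<t}\|w_j\|\Big),\qquad t>s\ge s_0,\tag{7}$$
*holds, and $x_t\to0$. Conversely, if $x_t\to0$, then all but finitely many instants are regular.*

*Proof.* At a regular instant, $\mathbf u_t^+\in\mathbb U_{t+1}^N$ by (R2) and (3). The plan is therefore a competitor in (4) at time $t+1$, and (6) gives
$$v_{t+1}\le\rho v_t+L\|w_t\|.$$
Iterating from $s$ to $t$ and applying (5) at both ends proves (7).

By Lemma 1, $w_t$ is bounded and tends to zero. So (7) with $s=s_0$ shows that $e_t$ is bounded, and then (7) with $s=\lfloor t/2\rfloor$ shows that $e_t\to0$. Finally, $e_t=x_t$ for $t\ge N$.

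For the converse, $x_t\to0$ implies $v_t\to0$ by (5). For $t\ge N$, the numbers $c_{\rm f}(x_{t+N|t})$ and $\|u_{t+i|t}\|_R^2$ are summands of $v_t^2$. Hence, for large $t$, we have $x_{t+N|t}\in\mathcal X_f$ and $u_{t+i|t}\in\mathbb U'\subset\mathbb U_{t+1}$. ∎

The conditions on the run can be secured in advance.

**Proposition 1.** *Let Assumption 1 hold and $Q\succ0$. Suppose that some $c>0$ satisfies*
$$c\le\alpha\beta,\qquad u^r_{\max}+\frac{\sqrt c}{\sigma_R}\le u_{\max}-u^a_{\max},\qquad Lw'_{\max}\le(1-\rho)\sqrt c,\tag{8}$$
*and that $\mathcal X$ contains the closed ball of radius $\sqrt c/\sigma_Q$ about every $x_t^r$. Then the run stays in $\mathcal X$ and every instant is regular. Hence (7) holds with $s_0=0$, and $x_t\to0$.*

The proof is in the appendix. If the reference lies in the interior of $\mathcal X$ and $u^r_{\max}<u_{\max}$, such a $c$ exists for all sufficiently small $\|W\|_F$.

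**Remark 1.** The argument of [1] relies on each of our three conditions.

- It needs $Q\succ0$ for the stage cost to give a strict decrease in the tracking error.
- It obtains (R1) from membership in a tube $v_t^2\le c$ with $c\le\alpha\beta$. Membership does imply (R1), since $c_{\rm f}(x_{t+N|t})\le v_t^2$, but [1] does not prove that the run stays in the tube.
- It takes the descent inequality from [2], where the input set is fixed and (R2) is automatic. In [1] the set $\mathbb U_t$ moves with $u_t^a$.

**Remark 2.** Theorem 1 uses the sets $\mathbb U_t$ only through (3) and (R2). It therefore also holds when (4) is solved over the fixed set $(\mathbb U')^N$. In that variant (R2) is automatic, and the theorem applies to every run that stays in $\mathcal X$ and in the tube.

## VI. Counterexamples

Both examples are scalar. They share the data
$$\mathcal X=[-7,7],\quad u_{\max}=3,\quad W=R=Q_f=1,\quad\Gamma=\tfrac32,\quad\varepsilon=\tfrac12,\quad N=2,\quad x_0=0 .$$
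In both, $f(0)=0$, $g(0)=\phi(0)=1$, and $|g|,|\phi|\le1$ everywhere. The uncertainty is thus globally bounded, and $u^a_{\max}=2<u_{\max}$, as [1] requires.

The governor of [1] minimizes a quadratic cost, so from $x_0=0$ it returns the zero reference. Then $u_0=0$, $x_1=1$ and $K_1=-1$. Consequently $\tilde K_t=0$ and $w_t=0$ for all $t\ge1$. We show that nevertheless $1\le|x_t|\le7$ for all $t\ge1$, which contradicts both convergence and ISS.

**Example 1.** Let
$$f(x)=\min\{x^2,1\},\qquad g(x)=\max\{1-|x|,0\},\qquad\phi\equiv1,\qquad\beta=2.$$
Since $f(1)=1$ and $g(1)=0$, we have $x_t=1$ for all $t\ge1$. Every optimal plan is zero, so (R2) always holds.

*(i)* Take $Q=1$ and $\alpha=\frac12$. Assumption 1 holds with $u'=0$, because $2x^4+x^2\le2x^2$ when $x^2\le\frac12$. Only (R1) fails.

*(ii)* Take $Q=0$, which [1] allows, and $\alpha=1$. Assumption 1 holds with $u'=0$, because $x^4\le x^2$ when $x^2\le1$. Every instant is regular, and only $Q\succ0$ fails.

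**Example 2.** Let $\operatorname{sat}$ denote clipping to $[-1,1]$, and let
$$f(x)=-3\operatorname{sat}(x^3),\quad g\equiv1,\quad\phi(x)=\operatorname{sat}(1-2x),\quad Q=1,\quad\alpha=\tfrac19,\quad\beta=900.$$
Assumption 1 holds with $u'=0$, because $8100x^6+x^2\le101x^2\le900x^2$ when $x^2\le\frac19$.

Suppose $|x_t|\ge1$, and let $\theta$ be the sign of $x_t$. Then $f(x_t)=-3\theta$ and $\phi_t=-\theta$, so $x_{t+1}=-4\theta+u_t$. As $|u_t|\le3$, induction gives $1\le|x_t|\le7$ for all $t\ge1$.

For these $t$ we have $u_t^a=\theta$, so the plan $(0,-3\theta)$ is admissible. It predicts the states $x_t,\,-3\theta,\,0$. Therefore
$$v_t^2\le49+9+9<100=\alpha\beta .$$
The run never leaves the tube, and (R1) always holds. Only (R2) fails. At each step the controller counts on a future input that the next adaptive term makes inadmissible.

## VII. Epilogue

For runs in $\mathcal X$ with $Q\succ0$ and regular instants, ISS and convergence follow from one expansion of a square and one triangle inequality. The statement in [1] fails without these conditions, and Proposition 1 gives a way to enforce those that concern the run. The constant $L$ can grow exponentially with the horizon, so the admissible uncertainty in (8) may be small. A less conservative test for regularity would be useful in design.

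## Appendix

*Proof of Lemma 1.* Put $p_t=g(x_t)^\dagger w_t$ and $\nu_t=\varepsilon+\|\phi_t\|^2$. Since $g^\dagger g$ is an orthogonal projection and $gg^\dagger g=g$, we have
$$p_t^\top\tilde K_t\phi_t=\|p_t\|^2,\qquad w_t=g(x_t)p_t .$$
Let $E_t=\|\Gamma^{-1/2}\tilde K_t\|_F^2$. Expanding the square in (2) gives
$$E_{t+1}=E_t-\frac{2\|p_t\|^2}{\nu_t}+\frac{\|\phi_t\|^2\|p_t\|_\Gamma^2}{\nu_t^2}\le E_t-\big(2-\lambda_{\max}(\Gamma)\big)\frac{\|p_t\|^2}{\nu_t}.$$
Thus $E_t\le E_0$, and so $\|\tilde K_t\|_F\le\gamma\|W\|_F$. With (1-c), this bounds $u_t^a=(\tilde K_t-W)\phi_t$ and $w_t=g(x_t)\tilde K_t\phi_t$ as claimed.

The decreasing nonnegative sequence $E_t$ converges, so $\|p_t\|^2/\nu_t\to0$. If the run stays in $\mathcal X$, then $\nu_t\le\varepsilon+\delta_\phi^2$, and hence $\|w_t\|\le\delta_g\|p_t\|\to0$. ∎

*Proof of Lemma 2.* Fix a plan $\mathbf u$ with entries in $2\mathbb U$. Each map $\bar f(\cdot,\mathbf u_i)$ is $\bar L$-Lipschitz, so $z_i$ is an $\bar L^i$-Lipschitz function of $x$. The number $\sqrt{J_t(x,\mathbf u)}$ is the Euclidean norm of the vector with blocks
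$$Q^{1/2}(z_i-x^r_{t+i}),\qquad R^{1/2}(\mathbf u_i-u^r_{t+i}),\qquad(\beta Q_f)^{1/2}z_N .$$
This vector is an $L$-Lipschitz function of $x$. The triangle inequality gives, for all $t$, $x$ and $y$,
$$\sqrt{J_t(x,\mathbf u)}\le\sqrt{J_t(y,\mathbf u)}+L\|x-y\|.\tag{9}$$

The reference plan $(u^r_t,\dots,u^r_{t+N-1})$ is admissible by (3), and it has zero cost from $x_t^r$. So (9) gives $v_t\le L\|e_t\|$. The first summand of the cost gives $v_t\ge\sigma_Q\|e_t\|$. This proves (5).

Now suppose $x_{t+N|t}\in\mathcal X_f$. Started from $x_{t+1|t}$, the plan $\mathbf u_t^+$ retraces the optimal prediction and takes one further step. Its cost omits the first stage cost, and by Assumption 1 the further step does not increase the total. Therefore, using (5),
$$J_{t+1}(x_{t+1|t},\mathbf u_t^+)\le v_t^2-\sigma_Q^2\|e_t\|^2\le\rho^2v_t^2 .$$
The entries of $\mathbf u_t^+$ lie in $2\mathbb U$, and $x_{t+1}-x_{t+1|t}=w_t$. So (9) gives (6). ∎

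*Proof of Proposition 1.* We show by induction that $x_t\in\mathcal X$ and $v_t\le\sqrt c$. At $t=0$ this follows from $e_0=0$ and (5).

Assume it at time $t$. Each summand of $v_t^2$ is at most $c$. The first inequality in (8) then gives (R1), and the second gives $u_{t+i|t}\in\mathbb U'$ for all $i$. By (6), Lemma 1 and the third inequality,
$$\sigma_Q\|e_{t+1}\|\le\sqrt{J_{t+1}(x_{t+1},\mathbf u_t^+)}\le\rho\sqrt c+Lw'_{\max}\le\sqrt c .$$
Hence $x_{t+1}\in\mathcal X$, and (3) gives $\mathbb U'\subset\mathbb U_{t+1}$. So (R2) holds, $\mathbf u_t^+$ is admissible at time $t+1$, and $v_{t+1}\le\sqrt c$. Theorem 1 now applies with $s_0=0$. ∎
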